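\documentclass[reqno,12pt]{amsart}

\usepackage[a4paper,left=2.2cm,right=2.2cm,top=2.3cm,bottom=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dAN}{d_{\mathrm{AN}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Affine Normal Descent on Convex Polynomials]
{Affine Normal Descent on Convex Polynomials: Flat Points and Critical Dimensions}
\author{Claude}
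\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yau's affine normal descent (YAND) minimizes a strictly convex quadratic with one exact line search. We determine what remains of this in higher degree. For even $d$ and $N\ge2$, YAND with exact line search minimizes every coercive convex polynomial of degree at most $d$ in $N$ variables if and only if $d=2$ or $(N,d)=(2,4)$. In all other cases we give an explicit polynomial for which an open set of starting points is attracted to a non-stationary point. Failure can even be the typical outcome. On $\|x\|^4+y^4$, which Newton's method solves with one line search, YAND converges linearly for $N\le6$, generically at the rate $k^{-18/5}$ for $N=7$, and to a wrong point from almost every start for $N\ge8$. On convex quartics with condition number $\kappa$, the worst-case number of steps needed to halve the optimality gap is $\Theta(\log\kappa)$ in the plane and $\Theta(\kappa^2)$ in every higher dimension.
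\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The affine normals of an ellipsoid pass through its center. Cheng, Cheng and Yau \cite{CCY} therefore proposed to minimize a function by searching along the affine normals of its level sets. Niu, Sheshmani and Yau \cite{NSY} developed this proposal into an algorithm, \emph{Yau's affine normal descent} (YAND), and gave it a convergence theory. Later work has concentrated on polynomials. For sparse polynomials the direction is cheap to evaluate \cite{NSY2}, and YAND with exact line search has been applied to large quartic portfolio problems \cite{WNSY}.

The global convergence theorems of \cite{NSY} assume that the angle between the search direction and the negative gradient stays away from $\pi/2$ \cite[Assumption~7.1]{NSY}. The same hypothesis appears in \cite[Assumption~5.12]{WNSY}. It is a condition on the unknown trajectory. The level sets of a strictly convex polynomial can have \emph{flat points}, where the Gauss curvature vanishes, and near such points the affine normal can be almost tangent. Since flat points are rare, one might expect the iterates to miss them. This leads to the question studied here:

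\emph{In which degrees and dimensions does affine normal descent minimize every coercive convex polynomial?}

The answer depends on whether flat points attract or repel. Near a point where the tangent Hessian vanishes, an exact YAND step acts on the slope of the level set like a step of Newton's \emph{root-finding} method, applied to the $(N+1)$-st root of the Gauss curvature (Remark~\ref{rem:newton}). So the method searches for the flat point. For a planar quartic it always overshoots, as Newton's method does on a cube root, and the iterates escape. In higher degree or dimension the search can succeed, and then the minimization stops short.

Convergence to non-stationary points is known for other methods. For Newton's method it was studied by Byrd, Marazzi and Nocedal \cite{BMN} and by Mascarenhas \cite{Mas}. The closest results are those of Jarre and Toint \cite{JT}, whose examples are strictly convex and of class $C^2$. For exact line search they first choose a failing sequence of directions and then adapt the function to it. Dai \cite{Dai} gave a nonconvex polynomial on which BFGS fails. Bolte and Pauwels \cite{BP} built $C^k$ convex counterexamples for several methods by interpolating level sets. Our examples are convex polynomials of the least possible degree, and they fail on open sets, in some cases on sets of full measure. We know of no earlier failure result for YAND on a convex function.

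We prove the following results, summarized in Table~\ref{tab:summary}.

\begin{itemize}
\item We solve the iteration explicitly for $\|x\|^p+y^p$ on $\R^n\times\R$, with $p\ge4$ even. It fails from almost every start if $(n-2)(p-3)>4$, and converges from every start otherwise (Theorem~\ref{thm:power}). For every Armijo constant, backtracking also fails on some member of this family (Theorem~\ref{thm:armijo}).

\item We answer the question above completely: convergence holds for quadratics, for quartics in two variables, and in no other case (Theorem~\ref{thm:class}).

\item We find the exact order of the worst-case complexity on strongly convex quartics. It is $\log\kappa$ in the plane and $\kappa^2$ in every higher dimension (Theorem~\ref{thm:kappa}). Steepest descent needs only $O(\kappa)$ steps.
\end{itemize}

These results are consistent with the convergence theorems of \cite{NSY}, whose angle hypothesis fails along our non-convergent trajectories. They concern the affine normal itself, without regularization of the tangent Hessian.

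\begin{table}[t]
\centering
\caption{YAND with exact line search on coercive convex polynomials in $N\ge2$ variables. The last column is the worst-case number of steps needed to halve the gap when the condition number is at most $\kappa$.}
\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Objective & Dimension & Behavior & Steps\\
\midrule
Degree $2$ & any & one step \cite{CCY,NSY} & $1$\\
Degree $\le4$ & $N=2$ & converges from every start & $\Theta(\log\kappa)$\\
Degree $\le4$ & $N\ge3$ & can fail on an open set & $\Theta(\kappa^2)$\\
Degree $\le6$ & any & can fail on an open set & \\
\addlinespace
$\|x\|^4+y^4$ & $N\le6$ & converges linearly & \\
$\|x\|^4+y^4$ & $N=7$ & gap $\sim Ck^{-18/5}$ for almost every start & \\
$\|x\|^4+y^4$ & $N\ge8$ & fails from almost every start & \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:step} describes the exact step and its local model. Section~\ref{sec:power} treats $\|x\|^p+y^p$. The classification is proved in Section~\ref{sec:class} and the complexity bounds in Section~\ref{sec:kappa}.

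\section{The affine normal and the exact step}\label{sec:step}

\subsection{The iteration}

Let $N=n+1\ge2$ and let $d\ge2$ be even. Write $\cP_{N,d}$ for the set of coercive convex polynomials on $\R^N$ of degree at most $d$. Such a polynomial $f$ is strictly convex, because a polynomial that is affine on a segment is affine on the whole line. We denote its minimizer by $z^\star$ and its minimum by $f^\star$.

A point $z\ne z^\star$ is \emph{elliptic} if $\nabla^2f(z)$ is positive definite on $\nabla f(z)^\perp$, and \emph{flat} otherwise. At an elliptic point, take orthonormal coordinates whose last axis points along $\nabla f(z)$. The affine normal direction is \cite[(2.1)]{NSY}
\begin{equation}\label{eq:dAN}
\dAN=\Bigl(f^{ij}\Bigl(f_{n+1,i}-\frac{\|\nabla f\|}{n+2}\,f^{pq}f_{pqi}\Bigr),\ -1\Bigr).
\end{equation}
Here the indices run from $1$ to $n$, repeated indices are summed, and $[f^{ij}]=[f_{ij}]^{-1}$.

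The \emph{successor} $z_+$ of an elliptic point $z$ is the minimizer of $f$ on the line $z+\R\,\dAN(z)$. At a flat point we use $-\nabla f(z)$ in place of $\dAN(z)$, following \cite[(6.1)]{NSY}, and we set $z^\star_+=z^\star$. Unless stated otherwise, YAND means the iteration $z_{k+1}=(z_k)_+$. Our counterexamples and lower bounds visit only elliptic points.

\subsection{A frame-free characterization}

Define
\begin{equation}\label{eq:U}
U:=\ip{\adj(\nabla^2f)\,\nabla f}{\nabla f},\qquad v:=\frac{\dAN}{\|\nabla f\|}.
\end{equation}
Thus $U$ is $\|\nabla f\|^2$ times the determinant of the tangent Hessian. The next lemma is a form of the log-determinant identity in \cite[Lemma~3.1]{NSY2}.

\begin{lemma}[Characterization and covariance]\label{lem:v}
At an elliptic point, $v$ is the only vector satisfying
\begin{equation}\label{eq:v}
\ip{\nabla f}{v}=-1,\qquad \nabla^2f\,v+\frac1{n+2}\nabla\log U\in\R\,\nabla f.
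\end{equation}
Let $\tilde f(\zeta)=c\,f(B\zeta+b)+c'$ with $c>0$ and $B$ invertible. At corresponding points, $\tilde U=c^{n+2}(\det B)^2U$ and $\tilde v=c^{-1}B^{-1}v$. In particular, successors of elliptic points correspond.
\end{lemma}

\begin{proof}
Use the coordinates of \eqref{eq:dAN}. For $i\le n$ we have $f_i(z)=0$, so at $z$
\[
\partial_iU=\|\nabla f\|^2\,\partial_i\det[f_{pq}]+2\det(\nabla^2f)\,f_i=U\,f^{pq}f_{pqi}.
\]
The second condition in \eqref{eq:v} therefore reads $f_{ij}v_j+f_{n+1,i}v_{n+1}=-f^{pq}f_{pqi}/(n+2)$, and the first reads $v_{n+1}=-1/\|\nabla f\|$. The unique solution is $\dAN/\|\nabla f\|$. The remaining statements follow from \eqref{eq:U}, \eqref{eq:v} and the chain rule.
\end{proof}

\subsection{The graph model}

Rescaling near a flat point will produce functions of the form
\[
F(X,Y)=Y+\varphi(X),\qquad (X,Y)\in\R^n\times\R,
\]
where $\varphi$ is a coercive convex polynomial. Here $U=\det\nabla^2\varphi$. Wherever $\nabla^2\varphi\succ0$, condition \eqref{eq:v} gives $v=(V,\,-1-\ip{\nabla\varphi}{V})$ with
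\begin{equation}\label{eq:V}
V=-(\nabla^2\varphi)^{-1}\nabla\ell,\qquad \ell:=\frac1{n+2}\log\det\nabla^2\varphi.
\end{equation}
If $V(X)\ne0$, the exact step length $t(X)>0$ is the unique solution of
\begin{equation}\label{eq:model}
\ip{\nabla\varphi(X+tV)-\nabla\varphi(X)}{V}=1.
\end{equation}
The step sends $(X,0)$ to $(S(X),-\Delta(X))$, where
\[
S(X):=X+t(X)V(X),\qquad \Delta(X):=t(X)\bigl(1+\ip{\nabla\varphi(X)}{V(X)}\bigr).
\]

\begin{remark}[Root-finding interpretation]\label{rem:newton}
Regard $w=(\det\nabla^2\varphi)^{1/(n+2)}$ as a function of the slope $P=\nabla\varphi(X)$. Then $V=-\nabla_P\log w$, and \eqref{eq:model} becomes
\[
w(P)+\ip{\nabla w(P)}{P_+-P}=0.
\]
This is Newton's equation for a zero of $w$, that is, for a flat point. If $\varphi=\|X\|^p$, then $w$ is a multiple of $\|P\|^\alpha$ with $\alpha=\frac{n(p-2)}{(n+2)(p-1)}$, and $P_+=(1-1/\alpha)P$. The flat point attracts exactly when $\alpha>1/2$.
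\end{remark}

\section{A critical dimension for sums of two powers}\label{sec:power}

In this section $p\ge4$ is even and
\begin{equation}\label{eq:power}
f(x,y)=\|x\|^p+y^p,\qquad z=(x,y)\in\R^n\times\R.
\end{equation}
The elliptic points form the open cone $\mathcal O=\{x\ne0,\ y\ne0\}$. On $\mathcal O$ the Newton direction is $-z/(p-1)$, so Newton's method with exact line search stops after one step. Put
\[
\beta=\frac{p-2}{(n+2)(p-1)},\qquad \alpha=n\beta,\qquad \gamma=1-\alpha-\beta>0.
\]
Note that $\beta<1/3$, and that $\alpha-\frac12$ has the sign of $(n-2)(p-3)-4$.

\subsection{Exact line search}

\begin{theorem}[Three regimes]\label{thm:power}
Apply YAND to \eqref{eq:power}.
\begin{itemize}
\item[(i)] If $(n-2)(p-3)<4$, then $f(z_k)\to0$ $Q$-linearly from every start.
\item[(ii)] If $(n-2)(p-3)=4$, that is, $(n,p)=(6,4)$, then $f(z_k)\to0$ from every start. For almost every $z_0$ there is $C>0$ with $f(z_k)\sim Ck^{-18/5}$.
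\item[(iii)] If $(n-2)(p-3)>4$, then for almost every $z_0$ all iterates are elliptic and converge to a non-stationary point $(0,y_\infty)$ with $y_\infty\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
From a flat point the gradient step reaches the origin, so let $z\in\mathcal O$.

\step{Step 1 (The direction).}
Write $a=\|x\|^p$, $b=y^p$ and $\sigma=a/b$. Euler's identity gives $U=\frac{p}{p-1}f\det\nabla^2f$, and $\det\nabla^2f$ is a constant multiple of $\|x\|^{n(p-2)}y^{p-2}$. By \eqref{eq:v}, the vector $v$ equals $-\frac1p(\alpha x/a,\ \beta y/b)$ plus a multiple of $z$. The normalization $\ip{\nabla f}{v}=-1$ then yields
\begin{equation}\label{eq:vpower}
v=-\frac1p\Bigl(\frac{A}{a}\,x,\ \frac{1-A}{b}\,y\Bigr),\qquad A=\alpha+\frac{\gamma\sigma}{1+\sigma}.
\end{equation}
Define
\[
Q(\sigma):=\frac{1-A}{A}=\frac{1-\alpha+\beta\sigma}{\alpha+(1-\beta)\sigma}.
\]
This function decreases strictly from $Q(0)=(1-\alpha)/\alpha$ to $Q(\infty)=\beta/(1-\beta)<1$.

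\step{Step 2 (Reduction to one variable).}
We have $z_+=z+tv=(\xi x,\eta y)$ with $\xi=1-tA/(pa)$ and $\eta=1-t(1-A)/(pb)$. Eliminating $t$ gives $1-\eta=Q\sigma(1-\xi)$. The condition $\ip{\nabla f(z_+)}{v}=0$ gives $\xi^{p-1}=-Q\eta^{p-1}$. Hence
\begin{equation}\label{eq:eta}
\eta=\frac{1-\sigma Q(\sigma)}{1+G(\sigma)},\qquad G(\sigma):=\sigma\,Q(\sigma)^{p/(p-1)}.
\end{equation}
The equation $\sigma Q(\sigma)=1$ is equivalent to $(\sigma-n)(\sigma+1)=0$. So $z_+=0$ if $\sigma=n$. For every other $\sigma$ we have $z_+\in\mathcal O$ and $\sigma_+=G(\sigma)$.

Since $G^{p-1}$ is a nonconstant rational function, $G$ has finite fibers. Only countably many values of $\sigma_0$ therefore lead to $\sigma=n$, and the starts that reach the origin in finitely many steps form a null set. From now on let $z_0$ lie outside this set. Then all $z_k\in\mathcal O$ and all $\eta_k\ne0$.

\step{Step 3 (The case $\alpha<1/2$).}
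The ratio $G(\sigma)/\sigma$ lies between two positive constants. It exceeds $1$ for small $\sigma$ and is less than $1$ for large $\sigma$. Hence $\sigma_k$ stays in a compact subset of $(0,\infty)$. The ratio $f(z_+)/f(z)=\eta^p(1+G(\sigma))/(1+\sigma)$ is continuous in $\sigma$ and less than $1$. This proves (i).

\step{Step 4 (The case $\alpha=1/2$).}
Now $Q=(6+\sigma)/(6+11\sigma)<1$, so $\sigma_k\downarrow0$. Expanding $G$ gives $1/\sigma_{k+1}=1/\sigma_k+\frac{20}9+O(\sigma_k)$, whence $\sigma_k=\frac9{20k}+O(k^{-2}\log k)$. By \eqref{eq:eta}, $\eta_k=1-2\sigma_k+O(\sigma_k^2)$. Thus $k^{9/10}|y_k|$ has a positive limit, and (ii) follows from $f(z_k)=y_k^4(1+\sigma_k)$.

\step{Step 5 (The case $\alpha>1/2$).}
Now $Q\le Q(0)<1$, so $\sigma_k\to0$ geometrically. Since $\eta_k=1+O(\sigma_k)$ and no $\eta_k$ vanishes, $y_k=y_0\prod_{i<k}\eta_i$ has a nonzero limit. Finally, $\|x_k\|^p=\sigma_ky_k^p\to0$.
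\end{proof}

\subsection{Armijo line search}

Since $\ip{\nabla f}{v}=-1$, the Armijo condition with constant $c_1\in(0,1)$ for a step $z_{k+1}=z_k+t_kv(z_k)$, $t_k>0$, is
\begin{equation}\label{eq:armijo}
f(z_{k+1})\le f(z_k)-c_1t_k.
\end{equation}

\begin{theorem}[Failure of Armijo steps]\label{thm:armijo}
Let $f$ be as in \eqref{eq:power} and suppose that $\theta:=(1-\alpha)/c_1<1$. Every sequence of steps that stays in $\mathcal O$ and satisfies \eqref{eq:armijo} obeys
\begin{equation}\label{eq:armijo-bound}
f(z_k)\ge y_0^p-\frac{\theta}{1-\theta}\|x_0\|^p\qquad\text{for all }k.
\end{equation}
Backtracking along $\dAN$ from a fixed trial step stays in $\mathcal O$ for almost every $z_0$. It therefore fails for almost every start in the open cone $(1-\theta)y_0^p>\theta\|x_0\|^p$.
\end{theorem}

\begin{proof}
By convexity of $y^p$, \eqref{eq:vpower} and \eqref{eq:armijo},
\[
y_k^p-y_{k+1}^p\le(1-A_k)t_k\le(1-\alpha)t_k\le\theta\bigl(f(z_k)-f(z_{k+1})\bigr).
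\]
Summing gives $f(z_0)-f(z_k)\le\|x_0\|^p+\theta(f(z_0)-f(z_k))$, which is \eqref{eq:armijo-bound}.

Each backtracking step applies one of countably many maps $z\mapsto z+s\,\dAN(z)$. On $\mathcal O$ the field $\dAN$ is real-analytic and homogeneous of degree zero. The Jacobian determinant of each map thus tends to $1$ along rays, so it vanishes only on a null set. Consequently preimages of null sets are null. Since the complement of $\mathcal O$ is null, almost every trajectory avoids it.
\end{proof}

The rate bound in \cite[Section~7]{NSY} is best for $c_1=1/2$. With this constant, Theorem~\ref{thm:armijo} applies to $\|x\|^4+y^4$ for all $N\ge8$. Since $\alpha\to1$ as $n,p\to\infty$, it applies to every $c_1\in(0,1)$ for suitable $n$ and $p$.

\section{When does YAND minimize every convex polynomial?}\label{sec:class}

The family \eqref{eq:power} gives no failure for $N\le3$, and no quartic failure for $N\le7$. The true thresholds are lower.

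\begin{theorem}[Classification by degree and dimension]\label{thm:class}
Let $N\ge2$ and let $d\ge2$ be even.
\begin{itemize}
\item[(i)] If $d=2$ or $(N,d)=(2,4)$, then YAND converges to $z^\star$ for every $f\in\cP_{N,d}$ and every start.
\item[(ii)] Otherwise there are $f\in\cP_{N,d}$ with $\nabla f(0)\ne0$ and a nonempty open set of starts from which all iterates are elliptic and converge to $0$.
\end{itemize}
\end{theorem}

The list in (i) is also the list of cases in which nonnegative polynomials are sums of squares \cite{Hil}, and in which convex polynomials are sos-convex \cite{AP}. Our proof uses neither fact, and we know of no common cause.

\subsection{Planar quartics: flat points repel}

\begin{lemma}[Progress or growth of curvature]\label{lem:plane}
There is an absolute constant $\delta_0\in(0,1)$ such that, for every $f\in\cP_{2,4}$ and every elliptic point $z$,
\[
f(z_+)-f^\star\le(1-\delta_0)\bigl(f(z)-f^\star\bigr)\qquad\text{or}\qquad U(z_+)\ge(1+\delta_0)\,U(z).
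\]
\end{lemma}

\begin{proof}
Suppose that both inequalities fail with $\delta_0=1/k$ for a polynomial $f_k$ and a point $z_k$ with successor $z_k^+$. Let $U_k$ be the function \eqref{eq:U} for $f_k$. We pass to subsequences freely.

\step{Step 1 (Normalization).}
Both inequalities are invariant under the changes in Lemma~\ref{lem:v}. By John's theorem \cite{John}, a planar convex body has an affine image lying between the discs of radii $1$ and $2$ about the origin. So assume that $\min f_k=0$, that $f_k(z_k)=1$, and that $\{f_k\le1\}$ lies between these discs.

The $f_k$ are then bounded on the unit disc, so their coefficients converge to those of a convex polynomial $f$. It has minimum $0$ and is at least $1$ outside the larger disc, so $f\in\cP_{2,4}$. On the segment $[z_k,z_k^+]$ we have $1-1/k\le f_k\le1$. Since $f$ is strictly convex, $z_k$ and $z_k^+$ have a common limit $\bar z$. Moreover $f(\bar z)=1$, so $\nabla f(\bar z)\ne0$.

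\step{Step 2 (Orders of magnitude).}
At $z_k$, let $g_k=\|\nabla f_k\|$ and $\nu_k=\nabla f_k/g_k$, and let $\tau_k$ be a unit tangent. Put
\[
h_k=D^2f_k[\tau_k,\tau_k],\quad m_k=D^2f_k[\tau_k,\nu_k],\quad j_k=D^3f_k[\tau_k,\tau_k,\tau_k],\quad a_k=\tfrac12D^4f_k[\tau_k,\tau_k,\tau_k,\tau_k].
\]
By \eqref{eq:dAN}, the search direction is $T_k\tau_k-\nu_k$, where
\begin{equation}\label{eq:T}
T_k=\frac{m_k}{h_k}-\frac{g_kj_k}{3h_k^2}.
\end{equation}
Orient $\tau_k$ so that $T_k\ge0$. The search direction is orthogonal to $\nabla f_k(z_k^+)$, which tends to $\nabla f(\bar z)$. Therefore $T_k\to\infty$, and $\eta_k:=(g_k/T_k)^{1/3}\to0$.

Convexity along the tangent line says that $h_k+j_ks+a_ks^2\ge0$ for all $s$, so $j_k^2\le4a_kh_k$. Also $m_k^2=O(h_k)$, since $\nabla^2f_k\succeq0$. Now \eqref{eq:T} gives $T_k=O(h_k^{-3/2})$, and hence
\[
h_k=O(\eta_k^2),\qquad j_k=O(\eta_k),\qquad m_k=O(\eta_k).
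\]
Assume that $h_k/\eta_k^2\to H$, $j_k/\eta_k\to-J$, $a_k\to a$ and $\tau_k\to\bar\tau$. Then $f(\bar z+s\bar\tau)=1+as^4/12$, so $a>0$ by coercivity. Multiplying \eqref{eq:T} by $3h_k^2/(g_k\eta_k)$ and taking limits gives
\begin{equation}\label{eq:JH}
J=3H^2.
\end{equation}

\step{Step 3 (The limiting line search).}
Let $u_k=\tau_k-\nu_k/T_k=\tau_k+O(\eta_k^3)$ and
\[
\psi_k(s)=\eta_k^{-4}\bigl(f_k(z_k+\eta_ks\,u_k)-1\bigr).
\]
We have $\psi_k'(0)=-1$. By Step~2, the $\psi_k$ converge coefficientwise to a convex quartic $\psi$ with
\[
\psi'(s)=-1+Hs-\tfrac12Js^2+\tfrac13as^3.
\]
Their minimizers $s_k$ thus converge to the minimizer $\bar s$ of $\psi$. With $\vartheta=3H^3/a$, identity \eqref{eq:JH} gives
\[
\psi'(J/a)=-1+\vartheta-\tfrac12\vartheta^2<0.
\]
Hence $\bar s>J/a\ge0$, and so $\psi''(\bar s)=H+\bar s(a\bar s-J)>H$.

\step{Step 4 (Contradiction).}
Because the line search is exact, $u_k$ is tangent to the level curve at $z_k^+$. With $g=\|\nabla f(\bar z)\|$, it follows that
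\[
\frac{U_k(z_k^+)}{\eta_k^2}=\frac{\|\nabla f_k(z_k^+)\|^2\,\psi_k''(s_k)}{\|u_k\|^2}\to g^2\psi''(\bar s),\qquad \frac{U_k(z_k)}{\eta_k^2}\to g^2H.
\]
This contradicts $U_k(z_k^+)<(1+1/k)U_k(z_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}\,(i)]
The case $d=2$ is \cite[Corollary~3.2]{NSY}. Let $f\in\cP_{2,4}$ and suppose that $f(z_k)\downarrow c>f^\star$. On the compact set $\{c\le f\le f(z_0)\}$, an exact gradient step lowers $f$ by at least a fixed positive amount. So only finitely many iterates are flat. The ratio of consecutive gaps tends to $1$, so Lemma~\ref{lem:plane} gives $U(z_{k+1})\ge(1+\delta_0)U(z_k)>0$ for all large $k$. This is impossible, since $U$ is bounded on the compact set. Hence $f(z_k)\to f^\star$, and $z_k\to z^\star$ by coercivity.
\end{proof}

\subsection{Attracting two-cycles of the graph model}

For part (ii) we look for a stable oscillation of the model map $S$. We first show that the model step survives perturbation.

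\begin{lemma}[Perturbed model]\label{lem:perturb}
Let $F(X,Y;\omega)$ be a polynomial in $X$, $Y$ and a vector parameter $\omega$, with $F(X,Y;0)=Y+\varphi(X)$ for a coercive convex $\varphi$. Suppose that $\nabla^2\varphi(X^*)\succ0$, $V(X^*)\ne0$ and $\nabla^2\varphi(S(X^*))\succ0$. Then $t$, $S$ and $\Delta$ extend to smooth functions of $(X,\omega)$ near $(X^*,0)$ with the following property. Whenever $F(\cdot\,;\omega)$ is convex and coercive, $(X,0)$ is elliptic for it and has successor
\[
(X,0)+t(X,\omega)\,v=\bigl(S(X,\omega),\,-\Delta(X,\omega)\bigr).
\]
\end{lemma}

\begin{proof}
Ellipticity is an open condition, and $v$ is smooth in $(X,\omega)$ by \eqref{eq:v}. For $(X,\omega)=(X^*,0)$, the derivative of $F$ along the search line has a zero at $t(X^*)$. This zero is simple because $\nabla^2\varphi(S(X^*))\succ0$. By the implicit function theorem it persists and depends smoothly on $(X,\omega)$. For strictly convex $F(\cdot\,;\omega)$ it is the exact step length.
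\end{proof}

\begin{definition}[Attracting flip]
An even coercive polynomial $\varphi$ on $\R^n$ with $\nabla^2\varphi\succ0$ has an \emph{attracting flip} if $V(e_1)\ne0$, $S(e_1)=-e_1$ and $\|DS(e_1)\|<1$. We then write $t^*=t(e_1)$.
\end{definition}

\begin{lemma}[Trapping region]\label{lem:trap}
In Lemma~\ref{lem:perturb}, suppose that $\varphi$ has an attracting flip and that $F$ is even in $X$. There is $\theta<1$ such that the following holds for every small $\delta>0$. If $X$ lies in $W:=\{\dist(\cdot,\{\pm e_1\})<\delta\}$ and $\omega$ is small enough in terms of $\delta$, then
\[
\dist\bigl(S(X,\omega),\{\pm e_1\}\bigr)\le\theta\delta,\qquad \tfrac14t^*\le\Delta(X,\omega)\le t^*.
\]
\end{lemma}

\begin{proof}
By symmetry we may take $X$ near $e_1$. Fix $\|DS(e_1)\|<\theta'<\theta<1$. For small $\delta$ we have $\|S(X,\omega)+e_1\|\le\theta'\delta+O(\|\omega\|)$, which gives the first bound. Since $\nabla\varphi$ is odd, \eqref{eq:model} gives $\ip{\nabla\varphi(e_1)}{V(e_1)}=-\frac12$. So $\Delta(e_1)=t^*/2$, and the second bound follows by continuity.
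\end{proof}

Suppose that on the axis $\R e_1$ the matrix $\nabla^2\varphi$ is diagonal and $\nabla\ell$ is parallel to $e_1$. Let $\varphi_0$ and $\ell_0$ be the restrictions of $\varphi$ and $\ell$ to this axis. Then $S(se_1)=s_+e_1$, and \eqref{eq:model} reads $\varphi_0'(s_+)=\varphi_0'(s)-\varphi_0''(s)/\ell_0'(s)$. For even $\varphi$, we conclude that $S(e_1)=-e_1$ exactly when
\begin{equation}\label{eq:flip}
2\varphi_0'\ell_0'=\varphi_0''\qquad\text{at }s=1.
\end{equation}
In that case the multiplier along the axis is
\begin{equation}\label{eq:mult}
\lambda_1:=\frac{ds_+}{ds}=1-\frac{\varphi_0'''}{\varphi_0''\,\ell_0'}+\frac{\ell_0''}{(\ell_0')^2}\qquad\text{at }s=1.
\end{equation}

\begin{lemma}[A sextic flip]\label{lem:sextic}
For $n=1$, the polynomial $\varphi(X)=5X^6-7X^4+63X^2$ has an attracting flip.
\end{lemma}

\begin{proof}
We have $\varphi''=150X^4-84X^2+126>0$. The first four derivatives of $\varphi$ at $1$ are $128$, $192$, $432$ and $1632$. Thus $\ell'(1)=3/4$ and $\ell''(1)=55/48$. Condition \eqref{eq:flip} holds, and $\lambda_1=1-3+55/27=1/27$.
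\end{proof}

For $n\ge2$, put $m=n-1$, write $x=(x_1,x')\in\R\times\R^m$, and define
\begin{equation}\label{eq:q}
q(x)=\frac{x_1^4}{12}+\frac{x_1^2\|x'\|^2}{2}+\frac{\|x'\|^4}{8},\qquad \Lambda=\diag(3,b,\dots,b),\qquad b=\frac{14m-13}{6m+13}\in(0,3).
\end{equation}

\begin{lemma}[A quartic flip in every dimension $n\ge2$]\label{lem:quartic}
We have $\nabla^2q(x)\succeq\frac1{10}\|x\|^2I$, and $\varphi(X)=q(X)+\frac12\ip{\Lambda X}{X}$ has an attracting flip.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Convexity).}
For $h=(h_1,h')$ put $r=\|x'\|$, $s=\|h'\|$ and $\chi=\ip{x'}{h'}$, so that $|\chi|\le rs$. Then
\[
D^2q[h,h]=x_1^2h_1^2+r^2h_1^2+x_1^2s^2+\tfrac12r^2s^2+\chi^2+4x_1h_1\chi.
\]
We bound the last term by adding the inequalities
\[
\tfrac95|x_1h_1\chi|\le\tfrac9{10}(r^2h_1^2+x_1^2s^2),\qquad \tfrac{11}5|x_1h_1\chi|\le\tfrac9{10}x_1^2h_1^2+\tfrac75\chi^2.
\]
Together with $\chi^2\le r^2s^2$, this gives $D^2q[h,h]\ge\frac1{10}(x_1^2+r^2)(h_1^2+s^2)$.

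\step{Step 2 (Along the axis).}
The polynomial $\varphi$ is invariant under orthogonal maps of $X'$. On the axis,
\[
\varphi_0(s)=\frac{s^4}{12}+\frac{3s^2}2,\qquad \ell_0(s)=\frac{\log(s^2+3)+m\log(s^2+b)}{m+3}.
\]
Put $w=1/(1+b)=(6m+13)/(20m)\in(0,1)$. At $s=1$ we have $\varphi_0'=10/3$, $\varphi_0''=4$, $\varphi_0'''=2$ and
\[
\ell_0'=\frac{\frac12+2mw}{m+3}=\frac35,\qquad \ell_0''=\frac35-\frac{\frac14+4mw^2}{m+3}.
\]
So \eqref{eq:flip} holds, with $V(e_1)=-\frac3{20}e_1$ and $t^*=\frac{40}3$. By \eqref{eq:mult},
\[
\lambda_1=\frac16+\frac{25}9\ell_0''=\frac56-\frac{73m+169}{36m(m+3)}\in\Bigl[-\frac{61}{72},\frac56\Bigr).
\]

\step{Step 3 (Across the axis).}
At $X=(1,X')$,
\[
\nabla^2\varphi=\begin{pmatrix}4+\|X'\|^2&2X'^\top\\[2pt] 2X'&\bigl(1+b+\frac12\|X'\|^2\bigr)I+X'X'^\top\end{pmatrix}.
\]
The Schur complement of the first entry is $(1+b+\frac12\|X'\|^2)I+O(\|X'\|^4)$. Since $\frac14+\frac{mw}2=\frac{6m+23}{40}$, we obtain
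\[
\ell(1,X')=\ell(e_1)+\frac{6m+23}{40(m+3)}\|X'\|^2+O(\|X'\|^4).
\]
Write $V=(V_1,V')$. To first order in $X'$, the last $m$ rows of $\nabla^2\varphi\,V=-\nabla\ell$ read
\[
-\frac3{10}X'+\frac1wV'=-\frac{6m+23}{20(m+3)}X',\qquad\text{so}\qquad V'=-\frac{w}{4(m+3)}X'.
\]
By the symmetry, $DS(e_1)=\diag(\lambda_1,\lambda_2,\dots,\lambda_2)$ with
\[
\lambda_2=1-\frac{t^*w}{4(m+3)}=1-\frac{10w}{3(m+3)}\in(0,1).\qedhere
\]
\end{proof}

\subsection{Convex polynomials that trap the iterates}

We now place a rescaled copy of the two-cycle at every height $y>0$, with amplitude tending to zero as $y\downarrow0$. The polynomials are
\begin{align}
f(x,y)&=y+30y^4+q(x)+\tfrac12y^2\ip{\Lambda x}{x}&&(n\ge2),\label{eq:f4}\\
f(x,y)&=y+10^4y^2+5(x^2+y^2)^3-7x^4y+63x^2y^2&&(n=1).\label{eq:f6}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:class}\,(ii)]
The polynomial \eqref{eq:f4} covers $N\ge3$, $d\ge4$, and \eqref{eq:f6} covers $N=2$, $d\ge6$. Both have a positive definite leading form, so they are coercive. Both satisfy $\nabla f(0)=e_{n+1}$.

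\step{Step 1 (Convexity).}
For \eqref{eq:f4}, Lemma~\ref{lem:quartic} and $0\prec\Lambda\preceq3I$ show that the second derivative in the direction $(h,\eta)$ is at least
\[
\tfrac1{10}\|x\|^2\|h\|^2-12|y\eta|\,\|x\|\,\|h\|+360y^2\eta^2=\tfrac1{10}\bigl(\|x\|\,\|h\|-60|y\eta|\bigr)^2.
\]
For \eqref{eq:f6}, the Hessian of $5(x^2+y^2)^3$ is at least $30x^4I$. Hence $\nabla^2f\succeq M$, where
\begin{align*}
M_{11}&=30x^4-84x^2y+126y^2=9x^4+42y^2+21(x^2-2y)^2,\\
M_{12}&=-28x(x^2-9y),\qquad M_{22}=30x^4+126x^2+2\cdot10^4.
\end{align*}
By Cauchy--Schwarz, $M_{12}^2\le784x^2(\frac19+\frac{81}{42})(9x^4+42y^2)\le1600x^2M_{11}$. Also $M_{22}\ge1600x^2$, because $1474^2<4\cdot30\cdot2\cdot10^4$. Thus $M\succeq0$.

\step{Step 2 (Rescaling).}
Let $(j,r)=(1,4)$ for \eqref{eq:f4} and $(j,r)=(2,6)$ for \eqref{eq:f6}. For $\varepsilon>0$ define
\[
F(X,Y;\varepsilon)=\varepsilon^{-r}\bigl(f(\varepsilon X,\ \varepsilon^j+\varepsilon^rY)-f(0,\varepsilon^j)\bigr).
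\]
With $u=1+\varepsilon^{r-j}Y$, the two cases give
\begin{align*}
F&=Y+q(X)+\tfrac12u^2\ip{\Lambda X}{X}+30(u^4-1),\\
F&=Y+5(X^2+\varepsilon^2u^2)^3-7X^4u+63X^2u^2+10^4\varepsilon^2(u+1)Y-5\varepsilon^6.
\end{align*}
In each case $F$ is a polynomial in $(X,Y,\varepsilon)$ that is even in $X$. At $\varepsilon=0$ it equals $Y+\varphi(X)$, with $\varphi$ from Lemma~\ref{lem:quartic} or Lemma~\ref{lem:sextic} respectively.

\step{Step 3 (An invariant open set).}
Take $\theta$, $\delta$ and $W$ from Lemma~\ref{lem:trap}. For small $\varepsilon_0>0$ consider the open set
\[
\mathcal T=\{(\varepsilon X,\varepsilon^j):X\in W,\ 0<\varepsilon<\varepsilon_0\}.
\]
By Lemmas~\ref{lem:v} and~\ref{lem:perturb}, a point of $\mathcal T$ is elliptic. Its successor is $(\varepsilon S,\ \varepsilon^j-\varepsilon^r\Delta)$, with $S$ and $\Delta$ evaluated at $(X,\varepsilon)$. This point equals $(\varepsilon_+X_+,\varepsilon_+^j)$, where
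\[
\varepsilon_+=\varepsilon(1-\varepsilon^{r-j}\Delta)^{1/j}\in(0,\varepsilon),\qquad X_+=\frac{\varepsilon}{\varepsilon_+}S=S+O(\varepsilon).
\]
If $\varepsilon_0$ is small, the error term is less than $(1-\theta)\delta$, so $X_+\in W$. Hence $\mathcal T$ is invariant.

\step{Step 4 (The limit).}
Along a trajectory in $\mathcal T$ we have $0<y_{k+1}\le y_k-\frac14t^*y_k^{r/j}$. Therefore $y_k\to0$, and $\|x_k\|\le(1+\delta)y_k^{1/j}\to0$.
\end{proof}

\begin{remark}[Strong Wolfe steps]
The ratio $(f(z)-f(z_+))/t$ is unchanged by the rescaling and equals $1/2$ at $(X,\varepsilon)=(\pm e_1,0)$. Given $c_1<1/2$, we can thus shrink $\mathcal T$ so that every step satisfies \eqref{eq:armijo}. Exact steps always satisfy the curvature condition. So these trajectories are also admissible for the strong Wolfe version of YAND.
\end{remark}

\section{Condition-number dependence on quartics}\label{sec:kappa}

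Strong convexity removes flat points, but it does not remove the two-cycle. Say that a pair $(f,z_0)$ has \emph{condition number at most $\kappa$} if $\mu I\preceq\nabla^2f\preceq LI$ on $\{f\le f(z_0)\}$, with $\mu>0$ and $L/\mu\le\kappa$. On this sublevel set \cite[Section~9.1.2]{BV},
\begin{equation}\label{eq:PL}
2\mu(f-f^\star)\le\|\nabla f\|^2\le2L(f-f^\star).
\end{equation}
Let $K_N(\kappa)$ be the supremum, over such pairs with $f\in\cP_{N,4}$, of the least $k$ for which
\[
f(z_k)-f^\star\le\tfrac12\bigl(f(z_0)-f^\star\bigr).
\]
For steepest descent with exact line search the corresponding number is $O(\kappa)$ \cite[Section~9.3.1]{BV}.

\begin{theorem}[Sharp complexity on convex quartics]\label{thm:kappa}
As $\kappa\to\infty$,
\[
K_2(\kappa)=\Theta(\log\kappa),\qquad K_N(\kappa)=\Theta(\kappa^2)\quad\text{for each }N\ge3.
\]
Moreover, in every dimension, each step multiplies the gap $f-f^\star$ by at most $1-1/(7\kappa^2)$.
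\end{theorem}

The last assertion is proved by a self-concordance argument in the style of \cite{NN}. It uses the fact that convexity bounds the third derivative in terms of the second and fourth, as in \cite{Nes}.

\begin{proof}
\textbf{Step 1 (Bounds on the derivatives).}
Let $z\ne z^\star$ be an iterate. Put $E=f(z)-f^\star$, $M=\kappa^2/E$, $g=\nabla f(z)$, $H=\nabla^2f(z)$ and $\|u\|_z^2=\ip{Hu}{u}$. The ball of radius $\rho=\sqrt{2E/L}$ about $z^\star$ lies in $\{f\le f(z)\}$. For unit vectors $u$ and $h$, average $D^2f[h,h]$ over the two points $z^\star\pm\rho u$. This gives $\frac12\rho^2D^4f[u,u,h,h]\le L$. Hence, for all $u$ and $h$,
\begin{equation}\label{eq:D4}
D^4f[u,u,h,h]\le M\|u\|_z^2\|h\|_z^2.
\end{equation}
The quadratic $s\mapsto D^2f(z+su)[h,h]$ is nonnegative on $\R$. Its discriminant and \eqref{eq:D4} give
\begin{equation}\label{eq:D3}
|D^3f(z)[u,h,h]|\le\sqrt{2M}\,\|u\|_z\|h\|_z^2.
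\end{equation}

\step{Step 2 (Upper bound in every dimension).}
By \eqref{eq:PL}, $\lambda^2:=\ip{g}{H^{-1}g}\ge2E/\kappa\ge2/M$. The vector $w=v+H^{-1}g/\lambda^2$ is tangent, and $\|v\|_z^2=\|w\|_z^2+\lambda^{-2}$. Let $h_1,\dots,h_n$ be an $H$-orthonormal basis of the tangent space. By the proof of Lemma~\ref{lem:v} and \eqref{eq:D3},
\[
\|w\|_z^2=\ip{Hv}{w}=-\frac1{n+2}\sum_{i=1}^nD^3f(z)[w,h_i,h_i]\le\sqrt{2M}\,\|w\|_z.
\]
So $\|v\|_z^2\le\frac52M$. Taylor's formula, \eqref{eq:D4} and \eqref{eq:D3} now give, for $t\ge0$,
\[
f(z+tv)-f(z)\le-t+\tfrac54Mt^2+M^2t^3+\tfrac7{24}M^3t^4.
\]
At $t=1/(4M)$ the right side is less than $-1/(7M)=-E/(7\kappa^2)$. This proves the last assertion, and with it $K_N(\kappa)=O(\kappa^2)$.

\step{Step 3 (Lower bound for $N\ge3$).}
With $q$ and $\Lambda$ from \eqref{eq:q} and small $\varepsilon>0$, take
\[
f(x,y)=\tfrac12y^2+q(x)+\tfrac12\varepsilon^2\ip{\Lambda x}{x},\qquad z_0=(\varepsilon e_1,1).
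\]
Then $f^\star=0$, $f(z_0)=\frac12+O(\varepsilon^4)$ and $\nabla^2f\succeq b\varepsilon^2I$. The initial sublevel set is bounded uniformly in $\varepsilon$, so the condition number is $O(\varepsilon^{-2})$. For $y\ge3/4$, with $\varphi$ as in Lemma~\ref{lem:quartic},
\[
\varepsilon^{-4}\Bigl(f\bigl(\varepsilon X,\ y+\varepsilon^4Y/y\bigr)-\tfrac12y^2\Bigr)=Y+\varphi(X)+\tfrac12\omega Y^2,\qquad \omega=\frac{\varepsilon^4}{y^2}\le2\varepsilon^4.
\]
Suppose that $x_k/\varepsilon\in W$ and $y_k\ge3/4$. Lemma~\ref{lem:trap} gives $x_{k+1}/\varepsilon\in W$ and $0<y_k-y_{k+1}\le\frac43t^*\varepsilon^4$. Hence $y_k\ge3/4$ for all $k\le3/(16t^*\varepsilon^4)$. For these $k$ we have $f(z_k)\ge9/32>f(z_0)/2$. Choosing $\varepsilon$ of order $\kappa^{-1/2}$ gives $K_N(\kappa)=\Omega(\kappa^2)$.

\step{Step 4 (Upper bound for $N=2$).}
By \eqref{eq:PL}, the quantity $U/(f-f^\star)$ lies in $[2\mu^2,2L^2]$ at every iterate other than $z^\star$. By Lemma~\ref{lem:plane}, each step either multiplies the gap by at most $1-\delta_0$ or multiplies this quantity by at least $1+\delta_0$. The second alternative can occur at most $2\log\kappa/\log(1+\delta_0)$ times in a row. Since $\lceil1/\delta_0\rceil$ steps of the first kind halve the gap, $K_2(\kappa)=O(\log\kappa)$.

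\step{Step 5 (Lower bound for $N=2$).}
Take $f=\frac12y^2+\frac1{12}x^4+\frac12\varepsilon^2x^2$ and $z_0=(\varepsilon^{1/2},1)$. The condition number is again $O(\varepsilon^{-2})$. For $xy\ne0$,
\[
x^{-4}\Bigl(f\bigl(xX,\ y+x^4Y/y\bigr)-\tfrac12y^2\Bigr)=Y+\tfrac1{12}X^4+\tfrac12\omega_1X^2+\tfrac12\omega_2Y^2,\qquad \omega=\Bigl(\frac{\varepsilon^2}{x^2},\frac{x^4}{y^2}\Bigr).
\]
For $\varphi=X^4/12$, equation \eqref{eq:model} gives $S(1)=-(7/2)^{1/3}$. By Lemma~\ref{lem:perturb}, there is a constant $C$ such that $|x|\le|x_+|\le2|x|$ and $|y_+-y|\le Cx^4/|y|$ whenever $\omega$ is small. For small $\varepsilon$, induction then gives
\[
\varepsilon^{1/2}\le|x_k|\le2^k\varepsilon^{1/2}\le\varepsilon^{1/4},\qquad |y_k-1|\le2Ck\varepsilon\qquad\text{for }k\le\tfrac14\log_2(1/\varepsilon),
\]
since these bounds keep $\omega=O(\varepsilon)$. The gap is not halved during these steps, so $K_2(\kappa)=\Omega(\log\kappa)$.
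\end{proof}

\section{Conclusion}

Flat points of level sets can attract affine normal descent, so their rarity does not protect the method. Among the classes $\cP_{N,d}$, the angle hypothesis of \cite{NSY} can be dropped under exact line search precisely for quadratics and planar quartics. Elsewhere a global guarantee needs a further hypothesis or a safeguard. Strong convexity is one such hypothesis, but from dimension three on the worst case on quartics is then slower than that of steepest descent by a factor of order at least $\kappa$.

Two questions remain open. The least dimension in which some coercive convex quartic defeats YAND from almost every start lies between $3$ and $8$, and we do not know its value. We also do not know the analogue of Theorem~\ref{thm:class} for backtracking with a small Armijo constant.

\end{document}
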